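# Stochastic Gradient Methods Avoid Saddle Points Even When They Choose Their Own Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods, persistent contrastive divergence, and many other training algorithms draw their data from a Markov chain whose transition probabilities depend on the current parameter. Existing guarantees that such algorithms do not converge to strict saddle points assume that the gradient noise pushes in an unstable direction. This assumption already fails for very small neural policies.

We show that it can be removed. If the chain mixes uniformly, and the updates and the logarithms of the transition densities are smooth, then from almost every initial value the algorithm converges to an unstable equilibrium with probability zero. The noise may be arbitrarily degenerate, the equilibria need not be isolated or hyperbolic, and the learning rates need not be square summable. The proof displaces the end point of a run, pulls the displacement back along the sampled data, and bounds the resulting change in likelihood. Two counterexamples show that the condition on the densities cannot be replaced by Lipschitz or Hölder continuity in total variation.

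## 1 Introduction

The target functions of machine learning usually have many critical points that are not minimizers. A basic question about a training algorithm is whether it can converge to a strict saddle point, that is, to a critical point at which the Hessian has a negative eigenvalue. For gradient descent, and for stochastic gradient descent with externally supplied data, this question has been studied extensively.

Many algorithms, however, generate their own data. A policy gradient method learns from the actions of its current policy (Williams, 1992). Persistent contrastive divergence learns from a sampler that targets the current model (Tieleman, 2008). The samples are then correlated, and their law moves with the parameter. In this work, we prove that random initialization suffices for such algorithms to avoid strict saddle points.

### 1.1 Problem setting and state of the art

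Let $S$ be a Polish space and let $(P_\theta)_{\theta\in\mathbb R^d}$ be Markov kernels on $S$ with stationary measures $\pi_\theta$. We study the recursion

$$
Y_{n+1}\sim P_{\theta_n}(Y_n,\cdot),\qquad \theta_{n+1}=\theta_n+\gamma_nH(\theta_n,Y_{n+1})\qquad(n\ge0). \tag{1}
$$

We call $(Y_n)$ the *index process*, $(\gamma_n)$ the *learning rates*, and

$$
h(\theta):=\int_S H(\theta,y)\,\pi_\theta(\mathrm dy)
$$

the *mean field*. A point $\theta_*$ is an *unstable equilibrium* if $h(\theta_*)=0$ and $Dh(\theta_*)$ has an eigenvalue with positive real part. If $h=-\nabla\Phi$, these are the strict saddle points of $\Phi$.

There are two established ways to exclude convergence to such points. The first assumes that the noise is *exciting*, meaning that it has a non-vanishing component in an unstable direction. See Pemantle (1990), Brandière and Duflo (1996), Benaïm (1999), and Mertikopoulos et al. (2020), and the related correlated negative curvature condition of Daneshmand et al. (2018). The second-order guarantees for policy gradient methods by Zhang et al. (2020), Yang et al. (2021), and Mu and Klabjan (2024) either assume this condition or derive it from a positive definite Fisher information matrix.

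Excitation fails in simple models. Consider two equally likely contexts $x=\pm1$, two actions $a=\pm1$, and the reward $\mathbf 1[a=x]$. Let the policy choose $a=1$ with probability $\varsigma(\theta_1+\theta_2\theta_3x)$, where $\varsigma$ is the logistic function. The expected reward is

$$
\tfrac12+\varsigma'(\theta_1)\,\theta_2\theta_3+O(|\theta_2\theta_3|^3).
$$

Every point $(\theta_1,0,0)$ is a strict saddle point. At each of them, all sampled policy gradients are parallel to the first axis and thus orthogonal to the unstable direction.

The second approach uses random initialization and stable manifolds. Lee et al. (2016) applied it to gradient descent, and Muşat and Boumal (2026) give a non-autonomous version. Closest to our work is the pathwise framework of Qiu et al. (2026). It dispenses with excitation for stochastic methods and covers dependent samples, such as those of random reshuffling.

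A pathwise argument freezes the samples, shows that the trapped initial values form a null set, and applies Fubini's theorem. Two obstacles appear when $P_\theta$ depends on $\theta$. First, the law of the samples depends on the initial value, so the last step is no longer justified. Second, the dynamics with frozen samples do not linearize to $Dh(\theta_*)$, and they may even contract. Section 7.2 shows that either obstacle can cause trapping. To our knowledge, it has remained open whether (1) avoids unstable equilibria without excitation, even for episodic policy gradient methods.

### 1.2 This work

Our proof compares two runs of the algorithm. If at time $n$ they are a large multiple of $\sqrt{\gamma_n}$ apart in an unstable direction, then they cannot both be likely to stay near the equilibrium. With exciting noise, two independent runs reach such a separation with positive probability.

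Without exciting noise, we show that the frozen dynamics inherit the instability of the mean field. They may also have faster expanding directions that are stable for the mean field, and these can dominate a perturbation of the initial value. We therefore prescribe the perturbation at the *final* time and pull it back along the realized samples. The resulting run anticipates the samples, but its likelihood is still comparable to that of the original run.

Our contributions are the following:

- We prove that (1) avoids unstable equilibria from almost every initial value, with no lower bound on the noise (Theorem 9). We allow all non-increasing, non-summable learning rates with $\gamma_n\log n\to0$.
- We deduce that limits of policy gradient methods and of persistent contrastive divergence are second-order stationary (Corollaries 10 and 11).
- We show that the result fails under weaker continuity assumptions on $\theta\mapsto P_\theta$, even for a quadratic target with bounded, centered, additive noise (Proposition 12).

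The exciting case in Section 4 is essentially classical. We include a proof because we need it uniformly on a neighborhood and for slowly decreasing learning rates. The main new step is Section 5.

We use the Poisson equation as in Benveniste et al. (1990), the mixed boundary conditions of Shilnikov (1967), and a distortion estimate of the kind used by Bowen and Ruelle (1975). Jin et al. (2021) obtain contraction for strongly convex targets by driving two parameter trajectories with one path of an index process. We use this comparison backward in time. Anticipating perturbations also appear, for a different purpose, in Hairer and Mattingly (2006).

Section 2 discusses the index process. Sections 3 to 5 contain the local analysis, and Section 6 the main theorem. Section 7 gives applications and counterexamples, and Section 8 concludes.

## 2 The index process: Poisson equation and mean field

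We call a measurable function of $(\theta,y)$ or $(\theta,y,y')$ *regular* if, on every ball of parameters, it is bounded and Lipschitz in $\theta$, uniformly in the other variables. We write $\|\cdot\|$ for the Euclidean norm and set $t_n:=\sum_{k<n}\gamma_k$.

**Assumption 1.**

(i) There are a Markov kernel $Q$ and a measurable function $p>0$ with $P_\theta(y,\mathrm dy')=p_\theta(y,y')Q(y,\mathrm dy')$. The score $s_\theta(y,y'):=\nabla_\theta\log p_\theta(y,y')$ exists and is regular.

(ii) For every ball there is an integer $m$ such that, for all $\theta$ in the ball, the kernel $\bar P_\theta:=m^{-1}\sum_{i=1}^mP_\theta^i$ satisfies $|\bar P_\theta(y,E)-\bar P_\theta(y',E)|\le1/2$ for all $y,y'\in S$ and all Borel sets $E$.

Part (i) allows forbidden transitions, provided that they do not depend on $\theta$. It gives, uniformly on balls,

$$
\log(p_{\theta'}/p_\theta)=\langle s_\theta,\theta'-\theta\rangle+O(\|\theta'-\theta\|^2), \tag{2}
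$$

and the same expansion for $p_{\theta'}/p_\theta-1$. Hence $P_\theta$ is locally Lipschitz in total variation, and $\int s_\theta(y,y')P_\theta(y,\mathrm dy')=0$. Part (ii) is a uniform mixing condition that allows periodic chains. It implies that $\pi_\theta$ exists and is unique.

For regular $g$, we write $\bar g(\theta):=\int g(\theta,y)\pi_\theta(\mathrm dy)$ and $Pg(\theta,y):=\int g(\theta,y')P_\theta(y,\mathrm dy')$. The function $Pg$ is again regular.

**Lemma 1 (Poisson equation).** *Under Assumption 1, for every regular $g$ there is a regular $\hat g$ with $\hat g-P\hat g=g-\bar g$. In particular, $\bar g$ is locally Lipschitz.*

*Proof.* We may take $g$ scalar and $\theta$ in a fixed ball. Consider the Banach space of bounded measurable functions modulo constants, with norm $\sup f-\inf f$. On this space $\|P_\theta\|\le1$ and $\|\bar P_\theta\|\le1/2$. Moreover,

$$
I-\bar P_\theta=(I-P_\theta)\,m^{-1}\sum_{i=1}^m\sum_{l=0}^{i-1}P_\theta^l .
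$$

Thus $I-P_\theta$ has an inverse of norm at most $2m$. By the resolvent identity, this inverse is Lipschitz in $\theta$. Let $\hat g(\theta,\cdot)$ be the representative of $(I-P_\theta)^{-1}g(\theta,\cdot)$ that vanishes at a fixed point of $S$. Then $\hat g$ is regular, and $g-\hat g+P\hat g$ does not depend on $y$. Integration against $\pi_\theta$ identifies this function as $\bar g$. ∎

We define

$$
\xi^g_\theta(y,y'):=\hat g(\theta,y')-P\hat g(\theta,y),\qquad \xi^g_{k+1}:=\xi^g_{\theta_k}(Y_k,Y_{k+1}).
$$

Given the past, $\xi^g_{k+1}$ has mean zero. It is bounded as long as $\theta_k$ lies in a fixed ball.

**Lemma 2 (Averaging).** *Let Assumption 1 hold, let $g$ be regular, and let $(a_k)$ be non-negative and non-increasing. Suppose that $H$ is regular and that $\theta_n,\dots,\theta_{m-1}$ lie in a fixed ball. Then, for $i\in\{0,1\}$,*

$$
\Big\|\sum_{k=n}^{m-1}a_k\big(g(\theta_k,Y_{k+i})-\bar g(\theta_k)-\xi^g_{k+1}\big)\Big\|\le Ca_n(1+t_m-t_n),
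$$

*where $C$ depends only on $g$, $H$, the kernels, and the ball.*

*Proof.* The $k$-th bracket equals $w(\theta_k,Y_k)-w(\theta_k,Y_{k+1})$, where $w=\hat g$ if $i=0$ and $w=P\hat g$ if $i=1$. Summation by parts leaves two boundary terms of size $O(a_n)$ and the terms

$$
a_kw(\theta_k,Y_k)-a_{k-1}w(\theta_{k-1},Y_k)=O(a_{k-1}-a_k+a_n\gamma_{k-1})\qquad(n<k<m).
$$

Adding these bounds proves the claim. ∎

**Assumption 2.** The map $H(\cdot,y)$ is differentiable for every $y$. Both $H$ and its Jacobian $DH$ are regular.

We abbreviate $\xi:=\xi^H$. The next lemma is a form of the classical perturbation formula for stationary measures (Schweitzer, 1968). It shows that the dependence of the data on $\theta$ changes the Jacobian only in directions in which there is noise.

**Lemma 3.** *Under Assumptions 1 and 2, $h$ has a locally Lipschitz derivative. With $Y\sim\pi_\theta$ and $Y'\sim P_\theta(Y,\cdot)$,*

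$$
Dh(\theta)=\mathbb E[DH(\theta,Y)]+\mathbb E\big[\xi_\theta(Y,Y')\,s_\theta(Y,Y')^\top\big]. \tag{3}
$$

*Proof.* The Poisson equation at $\theta$ and the stationarity of $\pi_{\theta'}$ give

$$
h(\theta')-h(\theta)=\int\Big(H(\theta',\cdot)-H(\theta,\cdot)+(P_{\theta'}-P_\theta)\hat H(\theta,\cdot)\Big)\,\mathrm d\pi_{\theta'} .
$$

By (2), the integrand is $G(\theta,\cdot)(\theta'-\theta)+O(\|\theta'-\theta\|^2)$, with the regular function

$$
G(\theta,y):=DH(\theta,y)+\int\hat H(\theta,y')s_\theta(y,y')^\top P_\theta(y,\mathrm dy').
$$

By Lemma 1, $\int G(\theta,\cdot)\,\mathrm d\pi_{\theta'}\to\bar G(\theta)$ as $\theta'\to\theta$, and $\bar G$ is locally Lipschitz. Hence $Dh=\bar G$. Since the score is centered, we may replace $\hat H(\theta,y')$ by $\xi_\theta(y,y')$. ∎

We now give three examples that satisfy both assumptions.

### 2.1 Example 1: Finite index sets and episodic policy gradients

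Let $S$ be finite and each $P_\theta$ irreducible. Suppose that every entry of $P_\theta$ is either identically zero or positive and $C^2$ in $\theta$, and that $H(\cdot,y)$ is $C^2$. Assumptions 1(i) and 2 are immediate. In the norm used for Lemma 1, we have $\|\bar P_\theta\|\le2\|(I-P_\theta)^{-1}\|/m$, and this inverse is continuous in $\theta$. This gives Assumption 1(ii).

A special case is the episodic policy gradient method in a finite Markov decision process with finite horizon and a positive $C^3$ policy. The index is a batch of episodes, and $P_\theta(y,\cdot)=\pi_\theta$ is its law under the current policy. The mean field is the gradient of the expected return.

### 2.2 Example 2: Online policy gradients

Consider a finite Markov decision process with reward $\mathsf r$, discount factor $\beta\in(0,1)$, and a positive $C^3$ policy $\varpi_\theta$. We update the parameter after every action. The index is the history $y=(x_0,a_0,\dots,x_l,a_l)$ of the current episode. With probability $\sqrt\beta$, the episode is extended by one step under the current policy. Otherwise, a new episode starts. Such geometric horizons are also used by Zhang et al. (2020). Let

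$$
H(\theta,y):=\beta^{l/2}\,\mathsf r(x_l,a_l)\sum_{i=0}^l\nabla_\theta\log\varpi_\theta(a_i|x_i).
$$

The score of the kernel is that of the most recent action, which gives Assumption 1(i). The restarts give Assumption 1(ii). Assumption 2 holds because $(l+1)\beta^{l/2}$ is bounded. Under $\pi_\theta$, the length $l$ has probability $(1-\sqrt\beta)\beta^{l/2}$. Hence $h$ is $1-\sqrt\beta$ times the gradient of the discounted return.

### 2.3 Example 3: Persistent contrastive divergence

Let $\mathsf E_\theta$ be a $C^3$ energy on a finite product space. The index $y=(x,x')$ consists of a point $x$ drawn uniformly from a finite data set and a particle $x'$. The particle makes one random-scan Gibbs step for the distribution proportional to $\exp(-\mathsf E_\theta)$. With $H(\theta,y):=\nabla_\theta\mathsf E_\theta(x')-\nabla_\theta\mathsf E_\theta(x)$, this is an instance of Example 1. The mean field is the gradient of the average log-likelihood.

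## 3 Trapping probabilities near an unstable equilibrium

From now on, Assumptions 1 and 2 hold, together with the following condition.

**Assumption 3.** The learning rates are positive and non-increasing, with $\sum_n\gamma_n=\infty$ and $\gamma_n\log n\to0$.

In Sections 3 to 5, we fix an unstable equilibrium and translate it to the origin. We set

$$
A:=Dh(0),\qquad B:=\int DH(0,y)\,\pi_0(\mathrm dy).
$$

Let $U_r$ be the closed ball of radius $r$ around the origin, where $r\le1/3$. For the recursion started at time $n$ in $(\theta,y)$, we define the *trapping probability*

$$
u_n(\theta,y):=\mathbb P(\theta_k\in U_r\text{ for all }k\ge n).
$$

By the Markov property,

$$
u_n(\theta,y)\le\mathbb E[u_m(\theta_m,Y_m)]\qquad(m\ge n). \tag{4}
$$

We only consider starting times $n$ with $\gamma_n\le1$. We divide the subsequent times into *blocks* by setting $m_0:=n$ and $m_{j+1}:=\min\{m:t_m\ge t_{m_j}+1\}$. The block lengths $\ell_j:=t_{m_{j+1}}-t_{m_j}$ lie in $[1,2]$. Constants $C,c>0$ may change from line to line. They never depend on $r$, the starting time, or the starting point.

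We need two elementary facts about perturbed linear systems.

**Lemma 4.** *Let $M$ be a matrix, $t_m-t_n\le T$, and $0\le\rho\le1$. Suppose that, for $n\le l\le m$,*

$$
\Big\|x_l-x_n-\sum_{k=n}^{l-1}\gamma_kMx_k\Big\|\le\rho\sum_{k=n}^{l-1}\gamma_k\|x_k\|+\zeta .
$$

*Then $\|x_l-e^{(t_l-t_n)M}x_n\|\le C_{M,T}\big((\rho+\gamma_n)\|x_n\|+\zeta\big)$ for these $l$.*

*Proof.* The discrete Grönwall inequality gives $\max_l\|x_l\|\le C_{M,T}(\|x_n\|+\zeta)$. The residual in the hypothesis is therefore at most $C_{M,T}(\rho\|x_n\|+\zeta)$. The sequence $e^{(t_l-t_n)M}x_n$ has residual at most $C_{M,T}\gamma_n\|x_n\|$. We subtract the two sequences and apply Grönwall's inequality again. ∎

Next, let $M$ have an eigenvalue with positive real part. Write $\mathbb R^d=E^u_M\oplus E^c_M$ and $x=x^u+x^c$, where the two invariant subspaces belong to the eigenvalues with positive and non-positive real part. There are $\lambda>0$ and inner products on these subspaces such that

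$$
\langle x,Mx\rangle\ge4\lambda|x|^2\ \text{ on }E^u_M,\qquad\langle x,Mx\rangle\le\lambda|x|^2\ \text{ on }E^c_M .
$$

We use the *adapted norm* $|x|:=\max\{|x^u|,|x^c|\}$ and set $\delta:=(e^{2\lambda}-e^\lambda)/2$. For $\ell\ge1$, we have $e^{4\lambda\ell}-\delta\ge e^{3\lambda\ell}$ and $e^{\lambda\ell}+2\delta\le e^{2\lambda\ell}$. Hence, for every $R\ge1$,

$$
|x^c|\le R|x^u|,\quad|\tilde x-e^{\ell M}x|\le\delta|x^u|
\quad\Longrightarrow\quad
|\tilde x^c|\le R|\tilde x^u|,\quad|\tilde x^u|\ge e^{3\lambda\ell}|x^u|. \tag{5}
$$

Unless stated otherwise, this notation refers to $M=A$. We write $\Pi x:=x^u$ for the projection associated with $A$.

**Proposition 5 (Separation).** *There are $K,\kappa>0$ with the following property. Let $R\ge1$ and $R(r+\gamma_n)\le\kappa$. If $\Delta=\theta'-\theta$ satisfies $|\Delta^u|\ge K\sqrt{\gamma_n}$ and $|\Delta^c|\le R|\Delta^u|$, then*

$$
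u_n(\theta,y)+u_n(\theta',y')\le3/2\qquad(y,y'\in S).
$$

*Proof.* Start independent runs at time $n$ in $(\theta,y)$ and $(\theta',y')$. Let $\tau$ be the first time at which one of them lies outside $U_r$. Put

$$
\Delta_k:=\theta'_k-\theta_k,\qquad d_{k+1}:=\mathbf 1[k<\tau](\xi'_{k+1}-\xi_{k+1}).
$$

By Lemmas 2 and 3, on $\{\tau=\infty\}$ and for $n\le m\le l$,

$$
\Big\|\Delta_l-\Delta_m-\sum_{k=m}^{l-1}\gamma_k(A\Delta_k+d_{k+1})\Big\|\le Cr\sum_{k=m}^{l-1}\gamma_k\|\Delta_k\|+C\gamma_n(1+t_l-t_m). \tag{6}
$$

Let $\zeta_j:=\gamma_n+\max_{m_j\le l\le m_{j+1}}\|\sum_{k=m_j}^{l-1}\gamma_kd_{k+1}\|$. Doob's inequality gives $\mathbb E\zeta_j^2\le C\gamma_n$. For small $\kappa$, Lemma 4 shows that, on $\{\tau=\infty\}$,

$$
|\Delta_{m_{j+1}}-e^{\ell_jA}\Delta_{m_j}|\le C_1(r+\gamma_n)|\Delta_{m_j}|+C_1\zeta_j .
$$

Take $\kappa\le\delta/(2C_1)$, and consider the event that $C_1\zeta_j\le\frac\delta2K\sqrt{\gamma_n}\,e^{3\lambda j}$ for all $j\ge0$. By Chebyshev's inequality, its complement has probability at most $CK^{-2}\sum_je^{-6\lambda j}$. We choose $K$, independently of $R$, so that this is at most $1/2$.

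Suppose that this event occurs and $\tau=\infty$. Then (5) and induction give $|\Delta^u_{m_j}|\ge K\sqrt{\gamma_n}\,e^{3\lambda j}$ for all $j$. This is impossible, since both runs stay in $U_r$. Thus

$$
u_n(\theta,y)+u_n(\theta',y')-1\le\mathbb P(\tau=\infty)\le1/2 .\qquad∎
$$

The analysis now splits according to the variance of the noise in the unstable directions,

$$
\sigma^2:=\iint|\Pi\xi_0(y,y')|^2\,P_0(y,\mathrm dy')\,\pi_0(\mathrm dy).
$$

## 4 Unstable equilibria with exciting noise

If $\sigma>0$, two independent runs from the same point become separated with a probability that is bounded from below.

**Proposition 6.** *Let $\sigma>0$. There are $r,\varepsilon>0$ such that $\sup_{\theta,y}u_n(\theta,y)\le1-\varepsilon$ for infinitely many $n$.*

*Proof.* For a starting time $n$, let $\nu_n^2:=\sum_{k=n}^{m_1-1}\gamma_k^2$. For every $i$, there are infinitely many $n$ with $\gamma_{n+i}\ge\gamma_n/2$, since otherwise the learning rates would be summable. For large such $n$, we have $\nu_n^2\ge i\gamma_n^2/4$. We may therefore restrict $n$ to a subsequence along which $\gamma_n/\nu_n\to0$. We write $\nu:=\nu_n$.

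Fix $J$ with $(1+8\lambda(J-1))\sigma^2\ge32K^2$, and put $m:=m_J$. Monotonicity of the learning rates gives

$$
\gamma_m\le\gamma_{m_1}\le\nu^2,\qquad\sum_{k=n}^{m-1}\gamma_k^2\le2J\nu^2 .
$$

Suppose that $u_n(\theta,y)>1-\varepsilon$, where $\varepsilon\le1/8$ is chosen below. Start two independent runs in $(\theta,y)$ and use the notation of the previous proof. Then $\mathbb P(\tau<\infty)\le2\varepsilon$. Define

$$
Z_n:=0,\qquad Z_{k+1}:=(I+\gamma_kA)Z_k+\gamma_kd_{k+1},\qquad\zeta:=\max_{n\le l\le m}\Big\|\sum_{k=n}^{l-1}\gamma_kd_{k+1}\Big\| .
$$

Burkholder's inequality gives $\mathbb E\zeta^4\le C\nu^4$. We apply Lemma 4 first to $Z$ and then, using (6), to $\Delta-Z$. For small $r$, this yields

$$
\max_{n\le l\le m}|Z_l|\le C_2\zeta,\qquad|\Delta_m-Z_m|\le C_2(r\zeta+\gamma_n)\ \text{ on }\{\tau=\infty\}. \tag{7}
$$

We next bound the variance of $Z_m^u$ from below. The function $q(\theta,y):=\int|\Pi\xi_\theta(y,y')|^2P_\theta(y,\mathrm dy')$ is regular, and $\bar q(0)=\sigma^2$. Thus $\bar q\ge\sigma^2/2$ on $U_r$ for small $r$. We use the independence of the runs and Lemma 2 with weights $\gamma_k^2$. For large $n$ in the subsequence, we obtain

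$$
\sum_{k=n}^{m_1-1}\gamma_k^2\,\mathbb E|d^u_{k+1}|^2\ge\mathbb E\sum_{n\le k<\tau\wedge m_1}\gamma_k^2\,q(\theta_k,Y_k)\ge(1-2\varepsilon)\frac{\sigma^2\nu^2}2-C\gamma_n^2\ge\frac{\sigma^2\nu^2}4 .
$$

Moreover, $\mathbb E|Z^u_{k+1}|^2\ge(1+8\lambda\gamma_k)\mathbb E|Z^u_k|^2+\gamma_k^2\,\mathbb E|d^u_{k+1}|^2$. By the choice of $J$, it follows that $\mathbb E|Z_m^u|^2\ge8K^2\nu^2$.

Since $\mathbb E|Z_m^u|^4\le C\nu^4$, the Paley–Zygmund and Markov inequalities give constants $c_1,R_1>0$, independent of $r,n,\varepsilon$, with

$$
\mathbb P(|Z^u_m|\ge2K\nu)\ge4c_1,\qquad\mathbb P(\zeta>R_1\nu)\le c_1 .
$$

Set $\varepsilon:=\min\{1/8,c_1/4\}$ and $R:=1+C_2R_1/K$. Choose $r$ small and then $n$ large enough that $C_2(rR_1+\gamma_n/\nu)\le K$ and $R(r+\gamma_n)\le\kappa$.

With probability at least $c_1$, we have $\tau=\infty$, $|Z_m^u|\ge2K\nu$, and $\zeta\le R_1\nu$. In that case, (7) gives $|\Delta_m^u|\ge K\nu\ge K\sqrt{\gamma_m}$ and $|\Delta^c_m|\le R|\Delta_m^u|$. Proposition 5 and (4) now imply

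$$
2-2\varepsilon<\mathbb E\big[u_m(\theta_m,Y_m)+u_m(\theta'_m,Y'_m)\big]\le2-c_1/2,
$$

which contradicts the choice of $\varepsilon$. ∎

## 5 Unstable equilibria without exciting noise

Let $\sigma=0$. Then (3) gives $\Pi B=\Pi A=A\Pi$, and hence $\Pi e^{tB}=e^{tA}\Pi$. If $x\in E_B^c$, then $e^{tB}x$ grows subexponentially, whereas $e^{tA}\Pi x$ grows exponentially unless $\Pi x=0$. Since $\Pi\ne0$, we conclude that

$$
\Pi E^c_B=\{0\},\qquad\text{and there is }v\in E^u_B\text{ with }|\Pi v|=1. \tag{8}
$$

We will displace the end point of a run in the direction $v$. We first study this operation for deterministic maps.

### 5.1 Shifting the end point of an orbit

In this subsection, the splitting and the adapted norm refer to $B$. We write $\mu$ and $\delta_B$ for the corresponding values of $\lambda$ and $\delta$.

**Lemma 7 (Shift).** *Let $F_0,\dots,F_{J-1}:\mathbb R^d\to\mathbb R^d$ have $\Lambda$-Lipschitz derivatives with $|DF_j(x)-e^{\ell_jB}|\le\delta_B$ for all $x$, where $\ell_j\in[1,2]$. For every $w\in E^u_B$, there is a $C^1$ diffeomorphism $\Psi$ of $\mathbb R^d$ such that the orbits $x_{j+1}=F_j(x_j)$ and $x'_{j+1}=F_j(x'_j)$ with $x_0'=\Psi(x_0)$ satisfy*

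$$
x'_J-x_J\in w+E^c_B,\qquad|x'_j-x_j|\le e^{-3\mu(J-j)}|w|,\qquad|\det D\Psi(x_0)|\ge e^{-C\Lambda|w|}.
$$

*The constant $C$ depends only on $B$ and its adapted norm.*

*Proof.* By (5), every matrix within distance $\delta_B$ of $e^{\ell_jB}$ preserves the cone $\{|x^c|\le|x^u|\}$ and expands its elements by at least $e^{3\mu\ell_j}$. This applies to tangent vectors. By averaging $DF_j$ over a segment, it also applies to differences of orbits.

Define $\Gamma(x_0):=x_J^u+x_0^c$. For fixed $x_0^c$, the map $x_0^u\mapsto x_J^u$ has an invertible derivative and expands distances. It is therefore injective with open and closed image, and hence a diffeomorphism of $E_B^u$. So $\Gamma$ is a diffeomorphism of $\mathbb R^d$. We set

$$
\Psi(x):=\Gamma^{-1}(\Gamma(x)+w).
$$

Then $x'_0-x_0\in E^u_B$ and $(x'_J-x_J)^u=w$. The cone property gives the first two claims.

For the determinant, write $DF_j(x_j)$ in blocks $D_{uu},D_{uc},D_{cu},D_{cc}$. The image of $E^u_B$ under the derivative of the first $j$ maps is the graph of a linear map $M_j:E^u_B\to E^c_B$ with $|M_j|\le1$. We have $M_0=0$ and

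$$
L_j:=D_{uu}+D_{uc}M_j,\qquad M_{j+1}=(D_{cu}+D_{cc}M_j)L_j^{-1},\qquad\det D\Gamma(x_0)=\prod_{j<J}\det L_j,
$$

where $|L_j^{-1}|\le e^{-3\mu\ell_j}$. If we keep the blocks fixed and replace $M_j$ by another map $\tilde M_j$ of norm at most one, then

$$
M_{j+1}-\tilde M_{j+1}=(D_{cc}-\tilde M_{j+1}D_{uc})(M_j-\tilde M_j)L_j^{-1}.
$$

The recursion is thus a contraction in $M_j$, with factor at most $(e^{\mu\ell_j}+2\delta_B)e^{-3\mu\ell_j}\le e^{-\mu}$. It is also Lipschitz in the blocks. Marking the quantities of the second orbit by primes, we obtain

$$
|M'_{j+1}-M_{j+1}|\le e^{-\mu}|M'_j-M_j|+C\Lambda|x'_j-x_j| .
$$

Summation gives $\sum_j|M'_j-M_j|\le C\Lambda|w|$, and hence $\sum_j|L'_j-L_j|\le C\Lambda|w|$. Finally, $|\det(L_j^{-1}L'_j)|\le\exp(d\,|L'_j-L_j|)$ and $\det D\Psi(x_0)=\det D\Gamma(x_0)/\det D\Gamma(x_0')$. This proves the third claim. ∎

### 5.2 Likely trapped points form a null set

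We now apply the shift separately to each path of the index process.

**Proposition 8.** *Let $\sigma=0$. There are $r,\varepsilon>0$ and $N_0$ such that, for all $N\ge N_0$ and $y\in S$, the set $\{\theta:u_N(\theta,y)>1-\varepsilon\}$ has Lebesgue measure zero.*

*Proof.* We choose $r$ and $N_0$ in Steps 1 and 2, and $\varepsilon\le1/50$ in Step 4. Suppose that the set has positive measure. By Lebesgue's density theorem, it fills a fraction at least $1-\varepsilon$ of some ball $O$.

Start the recursion at time $N$, with $Y_N=y$ and $\theta_N$ uniform on $O$. Form the blocks from $m_0=N$, and let $n:=m_J$ with $J$ large. Let $\tau$ be the first time at which the run lies outside $U_r$. Then $\mathbb P(\tau<\infty)\le2\varepsilon$. By (4) and Markov's inequality,

$$
\mathbb P\big(u_n(\theta_n,Y_n)\le3/4\big)\le8\varepsilon. \tag{9}
$$

We will bound the same probability from below by a constant that does not depend on $\varepsilon$.

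**Step 1: The frozen dynamics.** Let $\chi$ be a smooth function that equals one on the ball of radius $2$ and vanishes outside the ball of radius $3$. Put

$$
H^r(x,y):=H(0,y)+DH(0,y)x+\chi(x/r)\big(H(x,y)-H(0,y)-DH(0,y)x\big).
$$

Then $H^r=H$ on $U_{2r}$. On all of $\mathbb R^d$, the Jacobian $DH^r(\cdot,y)$ is $C$-Lipschitz and within distance $Cr$ of $DH(0,y)$.

For a path $\mathbf y=(y_{N+1},\dots,y_n)$, let $F_j$ be the composition of the maps $x\mapsto x+\gamma_kH^r(x,y_{k+1})$ over the $j$-th block. Since $\ell_j\le2$, its derivative is $C$-Lipschitz. For $\eta>0$, call the path *balanced* if

$$
\Big\|\sum_{k=m_j}^{l-1}\gamma_k\big(DH(0,y_{k+1})-B\big)\Big\|\le\eta\qquad(j<J,\ m_j\le l\le m_{j+1}).
$$

Within a block, the Jacobians of the partial compositions satisfy $X_{k+1}=X_k+\gamma_kD_kX_k$, where $D_k$ is $DH^r(\cdot,y_{k+1})$ at the current point. The sequence $(X_k)$ is bounded and has bounded total variation on the block. For a balanced path, summation by parts therefore bounds the partial sums of $\gamma_k(D_k-B)X_k$ by $C(\eta+r)$. Lemma 4 gives

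$$
\|DF_j(x)-e^{\ell_jB}\|\le C(\eta+r+\gamma_N)\qquad(x\in\mathbb R^d).
$$

We fix $\eta$ so small that, for small $r$ and large $N_0$, Lemma 7 applies to every balanced path.

Next, apply Lemma 2 to $g(\theta,y):=DH(0,y)$, for which $\bar g=B+O(r)$ on $U_r$. On $\{\tau=\infty\}$, the sums in the definition of balance differ from stopped martingales by $O(r+\gamma_N)$. We take $r$ and $N_0$ such that this difference is at most $\eta/2$. The maximal Azuma–Hoeffding inequality gives

$$
\mathbb P(\tau=\infty,\text{ the path is not balanced})\le C\sum_{k\ge N}e^{-c\eta^2/\gamma_k}\le\frac1{10}.
$$

The last inequality holds for large $N_0$ because $\gamma_k\log k\to0$.

**Step 2: The shifted run.** For a balanced path, let $\Psi_{\mathbf y}$ be the map of Lemma 7 with $w:=K\sqrt{\gamma_n}\,v$. Suppose that the run $(\theta_k)$ with initial value $x$ and path $\mathbf y$ stays in $U_r$ up to time $n$. Let $(\theta_k')$ be the orbit of $\Psi_{\mathbf y}(x)$ under $H^r$ along the same path, and put $\Delta_k:=\theta'_k-\theta_k$. Lemma 7 and the Lipschitz continuity of $H^r$ give

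$$
\|\Delta_k\|\le C_3\sqrt{\gamma_n}\,e^{-\mu(t_n-t_k)},\qquad\|\Delta_{k+1}-\Delta_k\|\le C\gamma_k\|\Delta_k\|. \tag{10}
$$

For large $J$, the shifted orbit stays in $U_{2r}$. It is then the run of (1) with initial value $\Psi_{\mathbf y}(x)$ and path $\mathbf y$.

By (8), we have $|\Pi\Delta_n|=K\sqrt{\gamma_n}$. By (10), we have $|(I-\Pi)\Delta_n|\le R|\Pi\Delta_n|$ for a constant $R\ge1$ that does not depend on $r$. We require $R(r+\gamma_{N_0})\le\kappa$. Proposition 5 then shows that

$$
u_n(\theta_n,y_n)>3/4\quad\Longrightarrow\quad u_n(\theta'_n,y_n)\le3/4. \tag{11}
$$

**Step 3: The likelihood of the shifted run.** Let $\mathbf Q(\mathrm d\mathbf y):=\prod_{k=N}^{n-1}Q(y_k,\mathrm dy_{k+1})$, with $y_N:=y$. With respect to $\mathrm dx\otimes\mathbf Q$, the initial value and the path have the joint density

$$
f(x,\mathbf y)=\frac{\mathbf 1[x\in O]}{\operatorname{vol}(O)}\prod_{k=N}^{n-1}p_{\theta_k}(y_k,y_{k+1}).
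$$

Write $s_k:=s_{\theta_k}(y_k,y_{k+1})$. In the situation of Step 2, if $x$ and $\Psi_{\mathbf y}(x)$ both lie in $O$, then (2) gives

$$
\log\frac{f(\Psi_{\mathbf y}(x),\mathbf y)}{f(x,\mathbf y)}\ge\sum_{k=N}^{n-1}\langle s_k,\Delta_k\rangle-C\sum_{k=N}^{n-1}\|\Delta_k\|^2. \tag{12}
$$

Comparison with an integral shows that

$$
\sum_{k<n}\gamma_ke^{-b(t_n-t_k)}\le1/b\qquad(b>0). \tag{13}
$$

Since $\gamma_n\le\gamma_k$, the second sum in (12) is bounded by a constant.

The first sum need not be a martingale, because $\Delta_k$ depends on samples drawn after time $k$. However, $\Delta_k$ varies slowly. Let $\Sigma_k:=\sum_{i=k}^{n-1}\mathbf 1[i<\tau]\,s_i$. Summation by parts and (10) give

$$
\Big|\sum_{k=N}^{n-1}\langle s_k,\Delta_k\rangle\Big|=\Big|\langle\Sigma_N,\Delta_N\rangle+\sum_{k=N}^{n-2}\langle\Sigma_{k+1},\Delta_{k+1}-\Delta_k\rangle\Big|\le CW,
$$

where

$$
W:=\sqrt{\gamma_n}\Big(e^{-\mu(t_n-t_N)}\|\Sigma_N\|+\sum_{k=N}^{n-2}\gamma_ke^{-\mu(t_n-t_k)}\|\Sigma_{k+1}\|\Big).
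$$

The variable $W$ is defined for every run and does not involve the shift. The stopped scores are bounded martingale differences, so

$$
\sqrt{\gamma_n}\;\mathbb E\|\Sigma_k\|\le C\sqrt{\gamma_n(n-k)}\le C\sqrt{t_n-t_k}.
$$

Using $\sqrt t\,e^{-\mu t}\le Ce^{-\mu t/2}$ and (13), we obtain $\mathbb EW\le C_4$.

**Step 4: Change of variables.** Let $\mathcal E$ be the set of pairs $(x,\mathbf y)$ such that

- the path is balanced and $\tau>n$,
- $u_n(\theta_n,y_n)>3/4$,
- $W\le10C_4$, and
- $x$ has distance greater than $C_3\sqrt{\gamma_n}$ from the complement of $O$.

For large $J$, the last condition fails with probability at most $1/10$. Together with Steps 1 and 3 and (9), this gives $\mathbb P(\mathcal E)\ge7/10-10\varepsilon\ge1/2$.

On $\mathcal E$, we have $\Psi_{\mathbf y}(x)\in O$ by (10). Lemma 7 and Step 3 then give

$$
f(\Psi_{\mathbf y}(x),\mathbf y)\,|\det D\Psi_{\mathbf y}(x)|\ge c_2f(x,\mathbf y),
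$$

where $c_2>0$ does not depend on $\varepsilon$, $N$, $y$, $O$, or $J$. By (11) and the change of variables $x'=\Psi_{\mathbf y}(x)$, every balanced path satisfies

$$
\int\mathbf 1\big[u_n(\theta_n(x',\mathbf y),y_n)\le3/4\big]\,f(x',\mathbf y)\,\mathrm dx'\ge c_2\int\mathbf 1[(x,\mathbf y)\in\mathcal E]\,f(x,\mathbf y)\,\mathrm dx .
$$

For all other paths, the right-hand side vanishes. Integration against $\mathbf Q$ gives $\mathbb P(u_n(\theta_n,Y_n)\le3/4)\ge c_2/2$. With $\varepsilon:=\min\{1/50,c_2/17\}$, this contradicts (9). ∎

## 6 From local estimates to saddle avoidance

It remains to ensure that the first iterations do not collapse a set of positive measure onto a null set. A condition of this kind is already needed for deterministic gradient descent.

**Assumption 4.** For all $n$ and $y$, we have $\det(I+\gamma_nDH(\theta,y))\ne0$ for almost every $\theta$.

This holds if $\gamma_0\sup_{\theta,y}\|DH(\theta,y)\|<1$. Section 7.1 gives a criterion that does not need a global bound. We can now prove our main result.

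**Theorem 9.** *Let Assumptions 1–4 hold and fix $Y_0\in S$. For Lebesgue-almost every $\theta_0\in\mathbb R^d$,*

$$
\mathbb P\big((\theta_n)_{n\ge0}\text{ converges to an unstable equilibrium}\big)=0 .
$$

*Proof.* Fix an unstable equilibrium, and take $r$ and $\varepsilon$ from Proposition 6 or Proposition 8. Let $\mathcal T_m$ be the event that $\theta_k\in U_r$ for all $k\ge m$. For $n\ge m$, its conditional probability given the run up to time $n$ is at most $u_n(\theta_n,Y_n)$. Lévy's zero–one law therefore gives

$$
u_n(\theta_n,Y_n)\to1\quad\text{almost surely on }\textstyle\bigcup_m\mathcal T_m. \tag{14}
$$

If $\sigma>0$, then Proposition 6 and (14) show that $\bigcup_m\mathcal T_m$ has probability zero for every $\theta_0$.

Let $\sigma=0$ and $N\ge N_0$. By Assumption 4 and the inverse function theorem, preimages of null sets under the maps $\theta\mapsto\theta+\gamma_nH(\theta,y)$ are null. Fix a path $(y_1,\dots,y_N)$. By Proposition 8, the initial values for which this path leads to $u_N(\theta_N,y_N)>1-\varepsilon$ form a null set.

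For every $\theta_0$, the law of this *finite* path is absolutely continuous with respect to $\prod_{k<N}Q(y_k,\mathrm dy_{k+1})$. Tonelli's theorem thus gives $\mathbb P(u_N(\theta_N,Y_N)>1-\varepsilon)=0$ for almost every $\theta_0$. Taking the union over $N\ge N_0$ and using (14), we find that $\bigcup_m\mathcal T_m$ has probability zero for almost every $\theta_0$.

The interiors of the balls obtained in this way cover the set of unstable equilibria, and countably many of them suffice. A sequence that converges to an unstable equilibrium eventually stays in one of these countably many balls. ∎

**Corollary 10.** *Let Assumptions 1–4 hold and let $h=-\nabla\Phi$. For almost every $\theta_0$, almost surely on the event that $(\theta_n)$ converges, its limit $\theta_\infty$ satisfies $\nabla\Phi(\theta_\infty)=0$ and $\nabla^2\Phi(\theta_\infty)\succeq0$.*

*Proof.* By Theorem 9, it suffices to show that $h(\theta_\infty)=0$. We may restrict to the event that the run stays in a fixed ball. By Lemma 2, the increment $\theta_{m_{j+1}}-\theta_{m_j}$ then equals $\ell_jh(\theta_\infty)+o(1)$ plus a stopped martingale sum. This sum tends to zero in $L^2$, and hence almost surely along a subsequence. The increments also tend to zero, and $\ell_j\ge1$. ∎

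Whether the iterates converge is a separate question. Tadić (2015) gives sufficient conditions for analytic targets.

## 7 Applications and counterexamples

### 7.1 Neural policies and energy-based models

The next result covers softmax policies and energies given by networks of any width and depth with analytic activations, such as tanh or softplus. It also covers the policy from Section 1.1.

**Corollary 11.** *Consider the episodic policy gradient method of Example 1, the online method of Example 2, or persistent contrastive divergence as in Example 3. Suppose that the policy or energy is real analytic in $\theta$. Let $\gamma_n=b\tilde\gamma_n$, where $(\tilde\gamma_n)$ satisfies Assumption 3. For all but countably many $b>0$ and almost every $\theta_0$, the following holds almost surely. If the iterates converge, then the expected return, respectively the log-likelihood, has zero gradient and negative semidefinite Hessian at the limit.*

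*Proof.* By Section 2 and Corollary 10, we only need to check Assumption 4. For fixed $n$ and $y$, the expression $\det(I+b\tilde\gamma_nDH(0,y))$ is a polynomial in $b$ that equals one at $b=0$. Since $S$ is countable, these polynomials have countably many roots in total. For any other $b$, each function $\theta\mapsto\det(I+\gamma_nDH(\theta,y))$ is analytic and not identically zero. Its zero set is therefore null. ∎

### 7.2 Trapping under less regular sampling

Convergence analyses of (1) often assume only that $P_\theta$ is Lipschitz or Hölder in total variation. This is not enough for saddle avoidance. The first example below uses the mechanism behind the failure of the two-armed bandit algorithm (Lamberton et al., 2004). The second shows that trapping can occur even when every frozen path traps only a null set.

**Proposition 12.** *There are recursions that satisfy Assumptions 1(ii) and 2–4, and converge to an unstable equilibrium with positive probability from every point of a non-empty open set, in each of the following situations.*

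*(a) The map $\theta\mapsto P_\theta$ is Lipschitz in total variation.*

*(b) The map $\theta\mapsto P_\theta$ is Hölder in total variation with any prescribed exponent $\alpha\in(0,1)$. The recursion is gradient descent on $\Phi(x,z)=(z^2-x^2)/2$ with bounded, centered, additive noise. For every frozen path, the initial values that converge to the saddle point lie on a line.*

*Proof.* In both examples, $P_\theta(y,\cdot)$ does not depend on $y$, and the update maps are invertible and affine. The stated assumptions are then immediate.

(a) Let $S=\{-1,0,1\}$, $H(\theta,y)=y-\theta$, and $\gamma_n=(n+2)^{-2/3}$. The next index is $\operatorname{sign}(\theta)$ with probability $\min\{2|\theta|,1\}$, and zero otherwise. Then $h(\theta)=\theta$ for $|\theta|\le1/2$, so the origin is unstable. Let $|\theta_0|<1/2$. Along the zero path, $\theta_n=\theta_0\prod_{k<n}(1-\gamma_k)$ is summable. Hence this path has probability $\prod_n(1-2|\theta_n|)>0$.

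(b) Let $\theta=(x,z)$, $S=[-1,1]$, and $H(\theta,y)=(x+y,-z)$. Put

$$
\varrho(\theta):=\min\{|x|,(2z-|x|)_+,1\}.
$$

With probability $\varrho(\theta)^\alpha$, the next index is uniform on $[-|x|/(4z),|x|/(4z)]$. Otherwise, it is zero. Then $h=-\nabla\Phi$.

We first check Hölder continuity. The function $\varrho$ is Lipschitz. If $\|\theta'-\theta\|\ge\varrho(\theta)/10$, both jump probabilities are $O(\|\theta'-\theta\|^\alpha)$. Otherwise, since $|x|,z\ge\varrho(\theta)$, the two uniform laws are within total variation distance $C\|\theta'-\theta\|/\varrho(\theta)$. In both cases, the kernels are within distance $C\|\theta'-\theta\|^\alpha$.

Let $\gamma_n=1/(n+n_0)$ with $n_0\ge4$. Along a frozen path, differences in $x$ are multiplied by $\prod_{k<n}(1+\gamma_k)$, which diverges. So at most one value of $x_0$ leads to convergence.

Now take $1<(n_0-1)z_0<2$ and $0<|x_0|<z_0/16$. Then $z_n=(n_0-1)z_0/(n+n_0-1)$ lies in $(\gamma_n,4\gamma_n)$. Put $V_n:=\sqrt{|x_n|/z_n}$. As long as $V_n\le1$, we have

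$$
x_{n+1}=x_n(1+\gamma_n+\omega_n).
$$

Here $\omega_n$ is zero, except that with probability $|x_n|^\alpha$ it is uniform on a centered interval of half-width $\gamma_n/(4z_n)\in[1/16,1/4]$. The square root is strongly concave on $[3/4,3/2]$, so

$$
\mathbb E[V_{n+1}\mid\theta_n]\le V_n\big(1+2\gamma_n-c|x_n|^\alpha\big).
$$

The last factor exceeds one only if $|x_n|\le(2\gamma_n/c)^{1/\alpha}$. In that case, $V_n\le C\gamma_n^{\vartheta}$ with $\vartheta:=(1/\alpha-1)/2>0$. Hence

$$
V_n+2C\sum_{k\ge n}\gamma_k^{1+\vartheta},
$$

stopped when $V_n$ first exceeds one, is a non-negative supermartingale. For large $n_0$, its initial value is at most $1/2$. With probability at least $1/2$, we therefore have $|x_n|\le z_n$ for all $n$, and so $\theta_n\to0$. ∎

## 8 Conclusions and outlook

We have shown that random initialization prevents convergence to strict saddle points even when an algorithm controls the law of its own Markovian data. Identity (3) explains why no lower bound on the noise is needed. Either the noise reaches an unstable direction, or the instability survives when the samples are frozen. In the second case, it acts on the randomness of the initial value.

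Our result is asymptotic and gives no escape times. It also says nothing about parameters that diverge to infinity, as those of softmax policies can. We assume bounded updates and scores, which excludes Gaussian policies, and it would be useful to replace these bounds by moment and drift conditions. Constant learning rates and actor–critic methods with two time scales remain open as well.

## References

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, 29, 1975.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'I.H.P. Probabilités et Statistiques*, 32, 1996.

H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

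M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*, 164, 2006.

K. Jin, J. Latz, C. Liu, and C.-B. Schönlieb. A continuous-time stochastic gradient descent method for continuous data. arXiv:2112.03754, 2021.

D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14, 2004.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

S. Mu and D. Klabjan. On the second-order convergence of biased policy gradient algorithms. *ICML*, 2024.

A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

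R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5, 1968.

L. P. Shilnikov. On a Poincaré–Birkhoff problem. *Mathematics of the USSR-Sbornik*, 3, 1967.

V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 125, 2015.

T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*, 2008.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

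L. Yang, Q. Zheng, and G. Pan. Sample complexity of policy gradient finding second-order stationary points. *AAAI*, 2021.

K. Zhang, A. Koppel, H. Zhu, and T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 58, 2020.
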